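\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title{A finite-window criterion for non-negative solutions of SDDEs with negative feedback at bounded lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stationary solution of a stable linear stochastic delay differential equation (SDDE) driven by a subordinator is known to be non-negative when the delay measure is non-negative away from the origin. We allow an arbitrary negative part concentrated on lags at most $\tau$. If the fundamental solution is non-negative on one window $[0,T]$ with $T>7\tau/4$, we prove that it is non-negative for all times once the negative part is multiplied by $1-7\tau/(4T)$. The window therefore determines the largest admissible amount of negative feedback up to a relative error $7\tau/(4T)$, without any knowledge of the complex characteristic roots. The order $\tau/T$ is optimal, since $7/4$ cannot be replaced by a number below $1$. The criterion holds with the same constant in every dimension and for every proper cone. In dimension one we also treat unbounded negative lags under an exponential tail condition, which covers a class of continuous-time ARMA (CARMA) processes.
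\end{abstract}

\section{Introduction}
A stationary model for a volatility or an intensity has to stay non-negative, and one would like it to have a flexible memory as well. A natural candidate is the stationary solution of the stochastic delay differential equation (SDDE)
\begin{equation}\label{SDDE}
\dd X_t=\int_{[0,\infty)}X_{t-s}\,\phi(\dd s)\,\dd t+\dd L_t,\qquad t\in\R,
\end{equation}
where $(L_t)_{t\in\R}$ is a subordinator and $\phi$ is a finite signed measure. For a stable equation this solution is the moving average
\begin{equation}\label{MA}
X_t=\int_{-\infty}^t g_\phi(t-s)\,\dd L_s,\qquad t\in\R,
\end{equation}
whose kernel $g_\phi$ is the fundamental solution of the equation without noise. The question is thus whether $g_\phi\geq0$ on the whole half-line. Write
\begin{equation}\label{decomp}
\phi=-\lambda\delta_0+\eta_+-\eta_-,
\end{equation}
where $\eta_+$ and $\eta_-$ are non-negative measures on $(0,\infty)$, the positive and the negative feedback. Nielsen and Rohde \cite[Theorems~2.7 and~4.1]{NR} proved that $\eta_-=0$ is sufficient, and they extended this to systems in which $\lambda$ is an $M$-matrix. They also noted that their condition is not necessary, and that the exact restrictions on the negative feedback appear hard to analyze \cite[Remark~2.8]{NR}.

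Some negative feedback is covered by the oscillation theory of delay equations. If $\eta_+=0$ and the lags are bounded, then $g_\phi\geq0$ exactly when the characteristic equation has a real root. For $\phi=-b\delta_\tau$ this is the classical bound $b\tau\leq1/e$; see \cite{ABBD,GL,SM}. With feedback of both signs a real root is no longer enough. Sufficient conditions are then provided by the exponential ordering of Smith and Thieme \cite{ST} and by the integral inequalities of \cite{BB,BDB}. For systems there are tests based on the scalar equations on the diagonal \cite{DF}, and tests which admit some negative off-diagonal coefficients \cite{DSGS}. For continuous-time ARMA (CARMA) processes, whose kernels have rational Laplace transforms, conditions on zeroes and poles are given in \cite{Ball,TDJ,TC}, and cone-valued versions are studied in \cite{BK}.

One can also compute $g_\phi$ on a bounded interval and inspect it, but this does not exclude a later change of sign. The usual remedy is to locate the dominant characteristic roots and estimate the remaining terms. The interval that has to be inspected then depends on the spectrum, and competing roots are a real obstacle: non-negativity of exponential polynomials is NP-hard to decide \cite{BDJB}. For linear recurrences, the certificates of \cite{IS} assume a unique simple dominant root. The recent preprints \cite{Pos1,Pos2} give a computable horizon for integer recurrences without repeated roots, and this horizon depends on the order and the size of the data.

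In this paper we show that a small loss in the negative feedback buys a universal horizon. Suppose that $\eta_-$ is concentrated on $(0,\tau]$ and that $T>7\tau/4$. Our main result implies that
\begin{equation}\label{headline}
g_{-\lambda\delta_0+\eta_+-\eta_-}\geq0\ \text{on }[0,T]
\quad\Longrightarrow\quad
g_{-\lambda\delta_0+\eta_+-(1-\frac{7\tau}{4T})\eta_-}\geq0\ \text{on }[0,\infty).
\end{equation}
The factor depends on $\tau/T$ only. Nothing is assumed about the size of $\lambda$ and $\eta_\pm$, the order in which the two signs occur, the support of $\eta_+$, or the characteristic roots. The condition of \cite{NR} is the case $\eta_-=0$. As $T$ grows the criterion becomes necessary, in the sense that it certifies every multiple of $\eta_-$ strictly below the critical one. These results are stated in Section~\ref{sec:SDDE}, together with the fact that $7/4$ cannot be replaced by a number below~$1$. Section~\ref{sec:CARMA} treats unbounded negative lags under an exponential tail condition and applies this to CARMA processes. In Section~\ref{sec:multi} we obtain \eqref{headline} for systems and proper cones with the same constant; for the orthant in dimension at least four, the best constant lies between $\sqrt2$ and $7/4$. All proofs are collected in Section~\ref{sec:proofs}.

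To prove \eqref{headline} we cut the time axis at the points of a renewal process and switch off the negative feedback across each cut. The resulting random kernel is non-negative, and its mean is a subsolution of the damped equation. Comparison with subsolutions is a standard tool \cite{ABBD,GL}. Averaging over the position of cuts is in the spirit of the shifting technique of Hochbaum and Maass \cite{HM}, and the form of \eqref{headline} recalls Knabe's finite-size criterion for spectral gaps \cite{Knabe}. We are not aware of an earlier result of this kind for delay equations.

\paragraph*{Preliminaries}
Throughout, $(L_t)_{t\in\R}$ is a two-sided subordinator with finite mean and non-zero L\'evy measure. A delay measure is a finite signed measure $\phi$ on $[0,\infty)$ with $\int t^2\,|\phi|(\dd t)<\infty$, and the measures $\eta_\pm$ are delay measures too. A solution of \eqref{SDDE} is a stationary process with finite mean which satisfies the equation in integrated form. Functions on $[0,\infty)$ are extended by zero to the negative half-line, $*$ denotes convolution, and a hat denotes the Laplace transform. We put $\C_+=\{z\in\C:\operatorname{Re}z\geq0\}$.

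The following facts hold for $d\times d$ matrix-valued $\phi$ as well; see \cite[Section~3.3]{GLS}. There is a unique locally absolutely continuous $g_\phi$ on $[0,\infty)$ such that
\[
g_\phi'=g_\phi*\phi=\phi*g_\phi\quad\text{a.e.},\qquad g_\phi(0)=I.
\]
It grows at most exponentially, and $\widehat g_\phi(z)=h_\phi(z)^{-1}$ for large $\operatorname{Re}z$, where
\[
h_\phi(z)=zI-\widehat\phi(z).
\]
For locally integrable $f$, the variation of constants formula reads
\begin{equation}\label{VoC}
y'=y*\phi+f\quad\Longleftrightarrow\quad y=y(0)g_\phi+f*g_\phi.
\end{equation}
We call $\phi$ \emph{stable} if $\det h_\phi$ has no zeroes in $\C_+$. In that case $g_\phi$ is integrable, and \eqref{MA} is the unique solution of \eqref{SDDE} by \cite{BNPR}. For $d=1$, this solution is non-negative if and only if $g_\phi\geq0$ \cite[Theorem~2.5]{NR}. Finally, we use Landau's theorem: if the Laplace transform of a non-negative function has a finite abscissa of convergence, then this real point is a singularity of the transform \cite[Chapter~II, Theorem~5b]{Widder}.

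\section{Signed delay measures and non-negative solutions}\label{sec:SDDE}
Let $d=1$, let $\phi$ be given by \eqref{decomp}, and suppose that $\eta_-$ is concentrated on $(0,\tau]$. For $T>7\tau/4$ define
\begin{equation}\label{testMeasure}
\phi_T(\dd s)=-\lambda\delta_0(\dd s)+\eta_+(\dd s)-\Bigl(1-\frac{7s}{4T}\Bigr)^{-1}\eta_-(\dd s).
\end{equation}
We say that $\phi$ \emph{passes the test on $[0,T]$} if
\begin{equation}\label{test}
g_{\phi_T}(t)\geq0\qquad\text{for }0\leq t\leq T.
\end{equation}
Only the restriction of $\phi$ to $[0,T]$ enters this condition. For finitely many point delays, the method of steps gives $g_{\phi_T}$ on $[0,T]$ as $e^{-\lambda t}$ times an explicit piecewise polynomial. We do not require $\eta_+$ and $\eta_-$ to be mutually singular, although that choice makes the test easiest to pass.

\begin{theorem}\label{main}
Suppose that $\eta_-$ is concentrated on $(0,\tau]$ and that $\phi$ passes the test on $[0,T]$ for some $T>7\tau/4$. Then $g_\phi\geq0$ on $[0,\infty)$. If, in addition, $h_\phi(x)\neq0$ for all real $x\geq0$, then $\phi$ is stable and the solution of \eqref{SDDE} is non-negative.
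\end{theorem}

If $\eta_-=0$, the test is always passed, since $g_{\phi_T}(t)\geq e^{-\lambda t}$ by Lemma~\ref{comparison}. Thus Theorem~\ref{main} contains \cite[Theorem~2.7]{NR}.

To see how close the test is to being necessary, put $\mu=-\lambda\delta_0+\eta_+$ and let the strength of the negative feedback vary. Define
\begin{equation}\label{kappa}
\begin{aligned}
\kappa_T&=\sup\{\kappa\geq0: g_{\mu-\kappa\eta_-}\geq0\text{ on }[0,T]\},\\
\kappa_\infty&=\sup\{\kappa\geq0: g_{\mu-\kappa\eta_-}\geq0\text{ on }[0,\infty)\}.
\end{aligned}
\end{equation}

\begin{corollary}\label{threshold}
Let $\eta_-\neq0$ be concentrated on $(0,\tau]$, and let $\kappa\geq0$. Then $0<\kappa_\infty<\infty$, and $g_{\mu-\kappa\eta_-}\geq0$ on $[0,\infty)$ if and only if $\kappa\leq\kappa_\infty$. For every $T>7\tau/4$,
\begin{equation}\label{sandwich}
\Bigl(1-\frac{7\tau}{4T}\Bigr)\kappa_T\leq\kappa_\infty\leq\kappa_T.
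\end{equation}
Moreover, let $\kappa\neq\kappa_\infty$ and
\begin{equation}\label{horizon}
T>\frac{7\tau}{4}\,\frac{\max\{\kappa,\kappa_\infty\}}{|\kappa-\kappa_\infty|}.
\end{equation}
If $\kappa<\kappa_\infty$, then $\mu-\kappa\eta_-$ passes the test on $[0,T]$. If $\kappa>\kappa_\infty$, then its kernel takes a negative value in $[0,T]$.
\end{corollary}

Hence every non-critical model with bounded negative lags is decided on a finite window, whose length depends only on $\tau$ and on the relative distance to the threshold. The next result shows that the error in \eqref{sandwich} has the right order.

\begin{theorem}\label{sharp}
Let $0<c<1$. There exist $\lambda$, $\eta_+$, a measure $\eta_-$ on $(0,\tau]$ and $T$, with $\tau/T$ as small as we please, such that
\begin{equation}\label{sharpIneq}
\kappa_\infty<\Bigl(1-\frac{c\tau}{T}\Bigr)\kappa_T.
\end{equation}
Theorem~\ref{main} is false, even for stable $\phi$, if $7/4$ is replaced by $c$.
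\end{theorem}

\begin{remark}\label{expOrder}
The sufficient condition that comes from the exponential ordering \cite{ST} is that, for some real $\omega$,
\begin{equation}\label{STcond}
\omega+\int_{[0,t]}e^{\omega s}\,\phi(\dd s)\geq0\qquad\text{for all }t\geq0.
\end{equation}
It says that $e^{-\omega t}$ is a subsolution in the sense of Lemma~\ref{comparison}(i), and it includes both the case $\eta_-=0$ and the real root criterion for $\eta_+=0$. In \eqref{STcond}, negative feedback can only be offset by positive feedback at shorter lags. The test \eqref{test} has no such restriction, as the following example illustrates.
\end{remark}

\begin{example}[Two discrete delays]
For $a,b>0$ and $\lambda>a$ consider
\[
\dd X_t=(-\lambda X_t-bX_{t-1}+aX_{t-2})\,\dd t+\dd L_t,\qquad t\in\R.
\]
Here $h_\phi>0$ on $[0,\infty)$. Put $A=ae^{2\lambda}$ and $B=be^{\lambda}$. At $t=1$, condition \eqref{STcond} requires $B\leq1/e\approx0.368$, whatever the value of $A$. For $0\leq t\leq4$,
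\[
e^{\lambda t}g_\phi(t)=1-B(t-1)_++A(t-2)_++\tfrac12B^2(t-2)_+^2-AB(t-3)_+^2-\tfrac16B^3(t-3)_+^3.
\]
In particular $B\leq1$ is necessary for non-negativity, although $h_\phi$ has a real zero for all $a,b>0$. For $A=1/4$ and $B=3/4$, the values of the right-hand side at $t=1+u$, $2+u$ and $3+u$, where $0\leq u\leq1$, are
\[
1-\frac{3u}{4},\qquad \frac{8(1-u)^2+u^2}{32},\qquad \frac{4+8u+12u^2-9u^3}{128}.
\]
All three are positive. By Theorem~\ref{main} with $\tau=1$ and $T=4$, together with Lemma~\ref{comparison}(ii), the solution is non-negative whenever $A\geq1/4$ and $B\leq\frac9{16}\cdot\frac34\approx0.422$.
\end{example}

\section{Unbounded negative lags and CARMA processes}\label{sec:CARMA}
The delay measure of a CARMA process may be negative at arbitrarily long lags. A sufficiently light negative tail can be removed before the test is applied. Let $d=1$ and assume that, for some $\gamma<0$,
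\begin{equation}\label{tail}
\begin{gathered}
\int_{[0,\infty)}e^{-\gamma s}\,|\phi|(\dd s)<\infty,\qquad h_\phi(\gamma)<0,\\
\text{and outside a bounded set $\eta_-$ has a density which is $o(e^{\gamma t})$.}
\end{gathered}
\end{equation}
For $\varepsilon>0$ put
\[
\phi^\varepsilon=\phi-\varepsilon\delta_0+\varepsilon k(t)\,\dd t,\qquad
k(t)=e^{\gamma t}\Bigl(-\gamma+\int_{[0,t]}e^{-\gamma s}\,\phi(\dd s)\Bigr).
\]
Since $e^{-\gamma t}k(t)\to-h_\phi(\gamma)>0$, the negative part of $\phi^\varepsilon$ has bounded support. We apply the test to the Jordan decomposition of $\phi^\varepsilon$ on $(0,\infty)$.

\begin{theorem}\label{unbounded}
Assume \eqref{tail}.
\begin{enumerate}[(i)]
\item If $\phi^\varepsilon$ passes the test on $[0,T]$ for some $\varepsilon$ and $T$, then $g_\phi\geq0$ on $[0,\infty)$.
\item Conversely, suppose that $g_{\phi-\alpha\delta_0}\geq0$ on $[0,\infty)$ for some $\alpha>0$. Then, for each sufficiently small $\varepsilon$, the measure $\phi^\varepsilon$ passes the test on $[0,T]$ for all sufficiently large $T$.
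\end{enumerate}
\end{theorem}

Under \eqref{tail}, the test can therefore miss a non-negative model only if every increase of $\lambda$ destroys non-negativity. In contrast to Corollary~\ref{threshold}, we obtain no universal bound on the window here.

\begin{example}[CARMA processes]
Let $P$ and $Q$ be real monic polynomials of degrees $p$ and $p-1$ without zeroes in $\C_+$. The associated CARMA($p,p-1$) process solves \eqref{SDDE} with $h_\phi=P/Q$. On $(0,\infty)$, the density of $\phi$ is an exponential polynomial whose exponents are zeroes of $Q$; see \cite[Example~2.3]{NR}. The criterion of \cite[Theorem~3.1]{NR} asks for this density to be non-negative. If it is only eventually non-negative, the test of Theorem~\ref{main} can be applied directly.

If $P(\gamma)<0$ for some real $\gamma$ larger than the real parts of all zeroes of $Q$, then \eqref{tail} holds, whatever the sign of the density. By \eqref{factor} below, $\phi^\varepsilon$ is the delay measure of the CARMA($p+1,p$) process with polynomials $(z-\gamma+\varepsilon)P(z)$ and $(z-\gamma)Q(z)$. Theorem~\ref{unbounded} certifies every such pair $(P,Q)$ for which $Q/(P+\alpha Q)$ is the Laplace transform of a non-negative function for some $\alpha>0$. No zeroes have to be ordered as in \cite{Ball,TC}, and complex zeroes are allowed. For a given rational kernel one could also argue by partial fractions; Theorem~\ref{unbounded} does not depend on such an expansion.
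\end{example}

\section{Multivariate extensions}\label{sec:multi}
Let $\mathcal K\subseteq\R^d$ be a proper cone, that is, a closed convex cone with non-empty interior which contains no line. The main examples are the orthant $[0,\infty)^d$ and the cone of positive semidefinite matrices. For a $d\times d$ matrix $M$ we write $M\geq0$ if $M\mathcal K\subseteq\mathcal K$. For the orthant this means that all entries are non-negative. A matrix-valued function or measure is called non-negative if all its values are.

We consider \eqref{SDDE} with a matrix-valued delay measure of the form \eqref{decomp}, where $\lambda\in\R^{d\times d}$ and $\eta_\pm\geq0$. The noise is a L\'evy process with finite mean and increments in $\mathcal K$. The definitions \eqref{testMeasure}--\eqref{kappa} are unchanged.

\begin{theorem}\label{mainMulti}
Suppose that $\eta_-$ is concentrated on $(0,\tau]$, and let $T>7\tau/4$.
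\begin{enumerate}[(i)]
\item If $\phi$ passes the test on $[0,T]$, then $g_\phi\geq0$ on $[0,\infty)$. If, in addition, $\det h_\phi(x)\neq0$ for all real $x\geq0$, then $\phi$ is stable and the solution of \eqref{SDDE} satisfies $X_t\in\mathcal K$ almost surely for each $t$.
\item If $e^{-\lambda t}\geq0$ for all $t\geq0$, then \eqref{sandwich} holds, with values in $[0,\infty]$.
\end{enumerate}
\end{theorem}

For the orthant, an $M$-matrix $\lambda$ satisfies $e^{-\lambda t}\geq0$, and so the case $\eta_-=0$ gives \cite[Theorem~4.1]{NR}. In Theorem~\ref{mainMulti} negative feedback may occur in any entry. For systems, the constant is within a factor $1.24$ of the best possible one.

\begin{theorem}\label{sharpMulti}
For $\mathcal K=[0,\infty)^d$ with $d\geq4$ and every $0<c<\sqrt2$, there are examples satisfying \eqref{sharpIneq} in which $\lambda$ is a multiple of $I$ and $\tau/T$ is as small as we please. Theorem~\ref{mainMulti} is false, even for stable $\phi$, if $7/4$ is replaced by $c$.
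\end{theorem}

We have not determined the best constant, either for $d=1$ or for systems. The last example shows how the test leads to conditions in closed form.

\begin{example}[Mean-field coupling]
Let $\mathcal K$ be the orthant, $d\geq2$, and let $J$ be the matrix with all entries equal to $1/d$. For $a,b>0$ and $\lambda_0\geq0$ consider
\[
\dd X_t=\bigl(-\lambda_0X_t+a(J-I)X_t-bX_{t-\tau}\bigr)\,\dd t+\dd L_t,\qquad t\in\R.
\]
The matrix $h_\phi(x)$ is positive definite for $x\geq0$. We claim that the solution is non-negative if
\begin{equation}\label{meanField}
be^{\lambda_0\tau}\Bigl(2\tau+\frac{d}{ea}\Bigr)\leq\frac5{12}.
\end{equation}
Take $T=3\tau$, so that the negative feedback in $\phi_T$ is $n=\frac{12}5bI\delta_\tau$. The kernel without the delay term is $U(t)=e^{-\lambda_0t}V(t)$, where $V(t)=e^{-at}I+(1-e^{-at})J$. For $v=t-\tau\in[0,2\tau]$ we have $(U*n*U)(t)=\frac{12}5b\,vU(v)$ and
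\[
vV(v)\leq\frac1{ea}I+2\tau V(t)\leq\Bigl(\frac d{ea}+2\tau\Bigr)V(t).
\]
Thus \eqref{meanField} gives $U*n*U\leq U$ on $[0,T]$, and the test is passed by Lemma~\ref{comparison}(iii).

If $a\tau\geq d$, then \eqref{meanField} holds as soon as $b\tau e^{\lambda_0\tau}\leq1/6$. Averaging the coordinates shows that $b\tau e^{\lambda_0\tau}\leq1/e$ is necessary for $g_\phi\geq0$. Non-negativity of the kernels of the diagonal scalar equations, by contrast, requires $b\tau e^{\lambda_0\tau}\leq e^{-1-a\tau(1-1/d)}$, which is exponentially small in the coupling.
\end{example}

\section{Proofs}\label{sec:proofs}
Unless stated otherwise we work in the setting of Section~\ref{sec:multi}, which includes $d=1$. The matrices $M\geq0$ form a closed convex cone which contains $I$ and is closed under multiplication. Consequently, integrals, expectations and convolutions of non-negative objects are non-negative. We begin with two auxiliary lemmas, the first of which is a standard comparison principle.

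\begin{lemma}\label{comparison}
Let $W$ be $[0,T]$ or $[0,\infty)$. All inequalities below are understood on~$W$.
\begin{enumerate}[(i)]
\item If $u\geq0$ is locally absolutely continuous, $u(0)=I$ and $u'\leq u*\phi$ a.e., then $g_\phi\geq u$.
\item If $g_\psi\geq0$ and $g_\psi*(\phi-\psi)\geq0$, then $g_\phi\geq g_\psi$. In particular, this holds if $g_\psi\geq0$ and $\phi\geq\psi$.
\item If $U=g_\psi\geq0$, $n\geq0$ and $U*n*U\leq U$, then $g_{\psi-n}\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), put $q=u*\phi-u'\geq0$. By \eqref{VoC}, $g_\phi=u+q*g_\phi$, and hence $g_\phi=\sum_{j\geq0}q^{*j}*u\geq u$. The series converges uniformly on each bounded interval $[0,t_0]\subseteq W$, because $\int_0^{t_0}e^{-\omega t}\|q(t)\|\,\dd t<1$ for large $\omega$. Part (ii) is the case $u=g_\psi$. For (iii), formula \eqref{VoC} shows that $g=g_{\psi-n}$ satisfies $g=U-g*n*U$. Therefore
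\[
g=\sum_{j\geq0}(U-U*n*U)*(n*U)^{*2j}\geq0.\qedhere
\]
\end{proof}

The second lemma is the source of the constant $7/4$.

\begin{lemma}\label{renewal}
For every $T>0$ there is a renewal process $0=S_0<S_1<\cdots$ with increments in $[5T/14,T]$ such that the measure $\sum_{k\geq1}\mathbb P(S_k\in\cdot\,)$ has a density bounded by $r=7/(4T)$.
\end{lemma}

\begin{proof}
By scaling we may take $T=1$. Let $a=5/14$ and
\[
w(t)=\bigl(r-r^2(t-2a)_+\bigr)\one_{[a,1]}(t).
\]
Since $r(1-2a)=1/2$ and $r(1-a)=9/8$, we have $w\geq0$ and $\int w=9/8-1/8=1$. Let the increments have density $w$, and put $v=\sum_{k\geq1}w^{*k}$. As $3a>1$, on $[0,1]$ we have $w^{*k}=0$ for $k\geq3$ and $w^{*2}(t)=r^2(t-2a)_+$. Hence $v=r\one_{[a,1]}$ on $[0,1]$. For $t>1$ we have $v(t)=\int_a^1v(t-s)w(s)\,\dd s$, and induction in steps of length $a$ gives $v\leq r$ everywhere.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{main} and~\ref{mainMulti}(i)]
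Put $r=7/(4T)$, $n(\dd s)=(1-rs)^{-1}\eta_-(\dd s)$, $\psi=\phi_T$ and $g=g_\psi$. Then $g\geq0$ on $[0,T]$, and
\begin{equation}\label{psiphi}
\psi+n=-\lambda\delta_0+\eta_+,\qquad \phi(\dd s)=\psi(\dd s)+rs\,n(\dd s).
\end{equation}
Let $(S_k)$ be as in Lemma~\ref{renewal} and $\mathcal F_k=\sigma(S_0,\dots,S_k)$. Let $C(v,t)$ be the event that some $S_k$ lies in $(v,t]$.

\emph{Step 1: the cut kernel.} Set $G_0=g$ and, for $k\geq1$,
\[
f_k=\one_{[S_k,\infty)}\cdot\bigl((G_{k-1}\one_{[S_{k-1},S_k)})*n\bigr),\qquad G_k=G_{k-1}+f_k*g.
\]
These random functions are jointly measurable, and $G_k(t)$ is $\mathcal F_k$-measurable. Since $f_k$ vanishes before $S_k$,
\begin{equation}\label{frozen}
G_k=G_{k-1}\quad\text{on }[0,S_k].
\end{equation}
Hence $G=\lim_kG_k$ exists, and the definition of $f_j$ is unchanged if $G_{j-1}$ is replaced by $G$ or by any $G_k$ with $k\geq j$. By \eqref{VoC},
\begin{equation}\label{Gk}
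G_k'=G_k*\psi+\sum_{j=1}^kf_j,\qquad G_k(0)=I.
\end{equation}
If $t-s\in[S_{j-1},S_j)$, then $C(t-s,t)$ occurs exactly when $S_j\leq t$. Letting $k\to\infty$ in \eqref{Gk}, we thus obtain, for a.e.\ $t$,
\begin{equation}\label{G}
G'(t)=(G*\psi)(t)+\int_{(0,t]}G(t-s)\one_{C(t-s,t)}\,n(\dd s).
\end{equation}
In other words, the negative feedback is cancelled whenever it reaches across a point $S_k$. The sum in \eqref{Gk} has norm at most $\int\|G_k(t-s)\|\,|n|(\dd s)$. By Gronwall's inequality, $G_k$, $G$ and $G'$ are therefore bounded on bounded intervals by deterministic constants. This justifies the expectations taken below.

\emph{Step 2: positivity and monotonicity.} We claim that
\begin{equation}\label{mono}
G_k\geq0\quad\text{and, if $k\geq1$,}\quad G_k\geq G_{k-1}\qquad\text{on }[0,S_k+T].
\end{equation}
For $k=0$ this is the hypothesis. Suppose that it holds for $k-1$. Since $S_k\leq S_{k-1}+T$, we have $G_k=G_{k-1}\geq0$ on $[0,S_k]$, and so $f_k\geq0$. For $t\leq S_k+T$, the convolution $(f_k*g)(t)$ involves $g$ on $[0,T]$ only. This proves the second inequality in \eqref{mono}.

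For $t>S_k$, the sum in \eqref{Gk} equals $((G_k\one_{[0,S_k)})*n)(t)$. Using \eqref{psiphi}, we get for a.e.\ $t>S_k$
\[
G_k'(t)=\bigl((G_k\one_{[S_k,\infty)})*\psi\bigr)(t)+\bigl((G_k\one_{[0,S_k)})*\eta_+\bigr)(t);
\]
the atom $-\lambda\delta_0$ does not contribute to the last term because $t>S_k$. Hence the function $y(t)=G_k(S_k+t)$, $t\geq0$, satisfies $y'=y*\psi+f$ with $f\geq0$ and $y(0)\geq0$. By \eqref{VoC}, $y=y(0)g+f*g\geq0$ on $[0,T]$. This completes the induction. In particular, $G\geq0$ on $[0,\infty)$.

\emph{Step 3: the cost of the cuts.} We show that, for $v\geq0$ and $s>0$,
\begin{equation}\label{key}
\E\bigl[G(v)\one_{C(v,v+s)}\bigr]\leq rs\,\E[G(v)].
\end{equation}
The two factors on the left are dependent, so we first split $G(v)$ into non-negative pieces, each of which is determined at a renewal time. Put
\[
Y_{-1}=0,\qquad Y_k=G_k(v)\one_{\{v\leq S_k+T\}},\qquad D_k=Y_k-Y_{k-1},\qquad k\geq0.
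\]
Then $D_k$ is $\mathcal F_k$-measurable, and $D_k\geq0$ by \eqref{mono}. If $S_k>v$, then $k\geq1$ and $v\leq S_{k-1}+T$, so that $D_k=0$ by \eqref{frozen}. Thus $G(v)=\sum_kD_k$, and only indices $k\leq14v/(5T)$ contribute. On $\{S_k\leq v\}$, the renewal property and Lemma~\ref{renewal} give
\[
\mathbb P(C(v,v+s)\mid\mathcal F_k)\leq\sum_{j\geq1}\mathbb P\bigl(S_{k+j}\in(v,v+s]\mid\mathcal F_k\bigr)\leq rs.
\]
It follows that $\E[D_k\one_{C(v,v+s)}]\leq rs\,\E[D_k]$. Summation over $k$ yields \eqref{key}.

\emph{Step 4: averaging.} Let $u(t)=\E[G(t)]$. Then $u\geq0$ and $u(0)=I$. We integrate \eqref{G}, take expectations, and apply \eqref{key} and \eqref{psiphi}. This shows that $u$ is locally absolutely continuous with
\[
u'(t)\leq(u*\psi)(t)+\int_{(0,t]}u(t-s)\,rs\,n(\dd s)=(u*\phi)(t)\quad\text{a.e.}
\]
By Lemma~\ref{comparison}(i), $g_\phi\geq u\geq0$ on $[0,\infty)$.

\emph{Step 5: stability.} Assume that $\det h_\phi\neq0$ on $[0,\infty)$. Let $\xi\in\mathcal K$ and let $\zeta$ belong to the dual cone. The function $\zeta^\top g_\phi\,\xi$ is non-negative. Its Laplace transform continues to $\zeta^\top h_\phi(z)^{-1}\xi$, which is meromorphic in $\operatorname{Re}z>0$ and has no pole on $(0,\infty)$. By Landau's theorem the transform converges for all $z>0$, and monotone convergence gives
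\[
\int_0^\infty\zeta^\top g_\phi(t)\xi\,\dd t=\zeta^\top h_\phi(0)^{-1}\xi<\infty.
\]
Both $\mathcal K$ and its dual span $\R^d$, so $g_\phi$ is integrable. The identity $h_\phi\widehat g_\phi=I$ then extends to $\C_+$, and $\phi$ is stable. Finally, \eqref{MA} is a limit in probability of Riemann sums with values in $\mathcal K$, whence $X_t\in\mathcal K$ almost surely.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{threshold} and Theorem~\ref{mainMulti}(ii)]
By Lemma~\ref{comparison}(ii), we have $g_\mu(t)\geq e^{-\lambda t}\geq0$, and the two sets in \eqref{kappa} are intervals containing $0$. They are closed, since $g_{\mu-\kappa\eta_-}$ depends continuously on $\kappa$, uniformly on bounded intervals. Clearly $\kappa_\infty\leq\kappa_T$. Put $\theta=1-7\tau/(4T)$. If $\kappa\leq\theta\kappa_T$, then
\[
(\mu-\kappa\eta_-)_T\geq\mu-(\kappa/\theta)\eta_-,
\]
so $\mu-\kappa\eta_-$ passes the test by Lemma~\ref{comparison}(ii). Hence $\kappa\leq\kappa_\infty$, which proves \eqref{sandwich}.

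Now let $d=1$ and $\eta_-\neq0$. Since $g_\mu>0$, continuity gives $\kappa_T>0$, and so $\kappa_\infty>0$ by \eqref{sandwich}. Fix $x>0$ larger than the exponential growth rate of $g_\mu$. If $\kappa\leq\kappa_\infty$, then $0\leq g_{\mu-\kappa\eta_-}\leq g_\mu$. Thus $1/h_{\mu-\kappa\eta_-}$ is positive and non-increasing near $x$, and
\[
0\leq h_{\mu-\kappa\eta_-}'(x)=h_\mu'(x)-\kappa\int se^{-xs}\,\eta_-(\dd s).
\]
This shows that $\kappa_\infty<\infty$. Finally, assume \eqref{horizon}. If $\kappa<\kappa_\infty$, it gives $\kappa<\theta\kappa_\infty\leq\theta\kappa_T$, so the test is passed. If $\kappa>\kappa_\infty$, it gives $\kappa>\kappa_\infty/\theta\geq\kappa_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{unbounded}]
Write $h=h_\phi$ and $e_\gamma(t)=e^{\gamma t}$ for $t\geq0$. Since $\widehat k(z)=1-h(z)/(z-\gamma)$, we have
\begin{equation}\label{factor}
h_{\phi^\varepsilon}(z)=h(z)\Bigl(1+\frac{\varepsilon}{z-\gamma}\Bigr).
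\end{equation}
Hence $g_\phi=g_{\phi^\varepsilon}+\varepsilon e_\gamma*g_{\phi^\varepsilon}$, and (i) follows from Theorem~\ref{main}.

In (ii), Lemma~\ref{comparison}(ii) allows us to decrease $\alpha$ so that $g_0=g_{\phi-2\alpha\delta_0}$ is non-negative and $h(\gamma)+2\alpha<0$. Let $\rho_0>\gamma$ be the largest real zero of $h+2\alpha$. By Landau's theorem, $\widehat g_0(x)$ converges and equals $1/(h(x)+2\alpha)$ for all $x>\rho_0$. Choose $\rho>\rho_0$ with $h(\rho)+2\alpha=\alpha$. Then $w(t)=\alpha e^{-\rho t}g_0(t)$ is a probability density with finite mean. Its derivative is integrable, because $g_0'=g_0*(\phi-2\alpha\delta_0)$ and $\rho>\gamma$. Thus $w$ is directly Riemann integrable.

Let $g_1=g_{\phi-\alpha\delta_0}$. By \eqref{VoC}, the function $Z(t)=e^{-\rho t}g_1(t)$ solves $Z=w/\alpha+Z*w$, so $Z=\alpha^{-1}\sum_{j\geq1}w^{*j}$. It is continuous, and it is strictly positive since $w>0$ near the origin. By the key renewal theorem \cite[Section~XI.1]{Feller}, it has a positive finite limit at infinity. Hence $c_1\leq Z\leq c_2$ for some $c_1,c_2>0$.

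Let $0<\varepsilon\leq c_1(\rho-\gamma)/(2c_2)$, and put $\chi=\phi^\varepsilon-\alpha\delta_0-\alpha\varepsilon e_\gamma(t)\,\dd t$. Then $h_\chi(z)=(h(z)+\alpha)(1+\varepsilon/(z-\gamma))$. It follows that $g_\chi=g_1-\varepsilon e_{\gamma-\varepsilon}*g_1$, and therefore
\[
\tfrac12c_1e^{\rho t}\leq g_\chi(t)\leq c_2e^{\rho t},\qquad t\geq0.
\]
Let $m$ be the negative part of $\phi^\varepsilon$ on $(0,\infty)$, concentrated on $(0,\tau]$, say. For $T>7\tau/4$ put $\beta_T=7\tau/(4T-7\tau)$. Then $(\phi^\varepsilon)_T-\chi\geq\alpha\delta_0-\beta_Tm$, and so
\[
\bigl(g_\chi*((\phi^\varepsilon)_T-\chi)\bigr)(t)\geq e^{\rho t}\Bigl(\tfrac12\alpha c_1-\beta_Tc_2\int e^{-\rho s}\,m(\dd s)\Bigr).
\]
The right-hand side is non-negative for large $T$, and Lemma~\ref{comparison}(ii) shows that the test is passed.
\end{proof}

The examples for Theorems~\ref{sharp} and~\ref{sharpMulti} are first built in discrete time. The last lemma transfers them to SDDEs.

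\begin{lemma}\label{embedding}
Let $\mathcal K=[0,\infty)^d$ and $0<\theta<1$. Let $A(x)=\sum_{j\geq1}A_jx^j$ and $B(x)=\sum_{j\geq1}B_jx^j$ be matrix polynomials with $A_j,B_j\geq0$ and $\deg B<\tau$. Suppose that the coefficients of degree at most $T$ in the power series $(I-A+B)^{-1}$ are non-negative, while some coefficient of $(I-A+\theta B)^{-1}$ has a negative entry. Then there are $\lambda\in\R I$, $\eta_+\geq0$ and $\eta_-\geq0$, the latter concentrated on $(0,\tau]$, such that $\kappa_T\geq1$, $\kappa_\infty<\theta$, and $\mu-\theta\eta_-$ is stable.
\end{lemma}

\begin{proof}
Let $\nu$ be the exponential distribution with rate $\ell$, and put $\pi=\delta_1*\nu$ and $\zeta_j=\delta_1*\pi^{*(j-1)}$. Set
\[
\lambda=\ell I,\qquad \eta_+=\ell\sum_jA_j\zeta_j,\qquad m=\ell\sum_jB_j\zeta_j,
\]
and let $\eta_-$ be the restriction of $m$ to $(0,\tau]$. If $\sigma$ is a delay measure concentrated on $[1,\infty)$, Laplace transformation shows that
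\begin{equation}\label{series}
\ell\,g_{-\ell I\delta_0+\ell\sigma}(t)\,\dd t=\nu*\sum_{i\geq0}(\nu*\sigma)^{*i}.
\end{equation}
Only the terms with $i\leq t_0$ contribute on $[0,t_0]$. For the delay measure $\mu-m$, the right-hand side equals $\nu*\sum_jR_j\pi^{*j}$, where $R_j$ are the coefficients of $(I-A+B)^{-1}$. As $\pi^{*j}$ is concentrated on $[j,\infty)$, we get $g_{\mu-m}\geq0$ on $[0,T]$. Since $\eta_-\leq m$, it follows that $\kappa_T\geq1$.

As $\ell\to\infty$, we have $\nu\to\delta_0$ and $\zeta_j\to\delta_j$ weakly, and for $j<\tau$ the restriction of $\zeta_j$ to $(0,\tau]$ also tends to $\delta_j$. By \eqref{series}, the integral $\ell\int_{j-1/2}^{j+1/2}g_{\mu-\theta\eta_-}(t)\,\dd t$ therefore tends to the $j$th coefficient of $(I-A+\theta B)^{-1}$. Hence $\kappa_\infty<\theta$ for large $\ell$.

Finally, replace $\lambda$ by $\lambda+\omega I$ and $\eta_\pm(\dd s)$ by $e^{-\omega s}\eta_\pm(\dd s)$. This multiplies all kernels by $e^{-\omega t}$, so $\kappa_T$ and $\kappa_\infty$ are unchanged. It turns $h(z)$ into $h(z+\omega)$, so $\mu-\theta\eta_-$ is stable for large $\omega$.
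\end{proof}

\begin{proof}[Proof of Theorems~\ref{sharp} and~\ref{sharpMulti}]
For a large integer $N$ put
\[
\tau=N+2,\qquad T=N^2,\qquad \theta=1-c\tau/T.
\]
It suffices to find $A$ and $B$ as in Lemma~\ref{embedding}. Indeed, we then have $\kappa_\infty<\theta\leq\theta\kappa_T$, which is \eqref{sharpIneq}. Moreover, $\theta(1-cs/T)^{-1}\leq1$ for $s\leq\tau$. So the stable measure $\mu-\theta\eta_-$ passes the test with $c$ in place of $7/4$, although its kernel is not non-negative.

Let first $d=1$ and $c<1$. Put $\beta=1+1/N$ and take $N$ so large that $c(N+1)(N+2)<N^2$, which means that $\theta\beta>1$. For $\varepsilon>0$ let
\[
A(x)=x^N+\varepsilon(x+\dots+x^{N-1}),\qquad B(x)=\varepsilon\beta x^{N+1}.
\]
For $\kappa\in\{\theta,1\}$ we have, coefficient by coefficient as $\varepsilon\to0$,
\[
\frac1{1-A+\kappa B}=\frac1{1-x^N}+\varepsilon\,\frac{x+\dots+x^{N-1}-\kappa\beta x^{N+1}}{(1-x^N)^2}+O(\varepsilon^2).
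\]
Up to $O(\varepsilon^2)$, the coefficient of $x^{kN+j}$ is thus $1$ for $j=0$, it is $\varepsilon(k+1-\kappa\beta k)$ for $j=1$, and it is $\varepsilon(k+1)$ for $2\leq j<N$. If $kN+1\leq T$, then $k<N$ and $k+1-\beta k>0$. On the other hand, we can fix $k$ with $k+1-\theta\beta k<0$. Both hypotheses of Lemma~\ref{embedding} therefore hold for small $\varepsilon$.

Now let $d\geq4$ and $c<\sqrt2$. Put $y=x^N$ and $\Gamma(y)=\sum_{k=0}^{N-1}(k+1)y^k$. Define $A$ and $B$ by requiring that, for all $\kappa$, the matrix $M=A-\kappa B$ has the entries
\[
M_{11}=M_{44}=y,\quad M_{12}=M_{34}=x(1-\kappa y),\quad M_{23}=x\Gamma(y),\quad M_{14}=-\kappa x^3,
\]
and zeroes elsewhere. The diagonal entries of $R=(I-M)^{-1}$ are $1/(1-y)$ or $1$. With $D=(1-\kappa y)/(1-y)$, its other non-zero entries are
\begin{gather*}
R_{12}=R_{34}=xD,\qquad R_{23}=x\Gamma(y),\qquad R_{13}=R_{24}=x^2D\,\Gamma(y),\\
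R_{14}=x^3\,\frac{(1-\kappa y)^2\Gamma(y)-\kappa}{(1-y)^2}.
\end{gather*}
For $\kappa=1$ we have $D=1$ and $R_{14}=-x^3\sum_{k\geq N}(k+1)y^k$, so all coefficients of degree at most $T$ are non-negative. For $\kappa=\theta$, the numerator of the fraction in $R_{14}$ is a polynomial in $y$ whose value at $y=1$ is
\[
\frac{c^2(N+2)^2}{N^4}\cdot\frac{N(N+1)}2-\theta.
\]
This tends to $c^2/2-1<0$ as $N\to\infty$. For large $N$, the coefficient of $x^3y^k$ in $R_{14}$ therefore tends to $-\infty$ as $k\to\infty$, and Lemma~\ref{embedding} applies.
\end{proof}

\end{document}
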